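# Constant-Factor Bicriteria Input Selection for Noisy Attractive Kuramoto Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kuramoto network can be driven towards synchronization by holding some oscillators at a reference phase. Guarantees for choosing these inputs usually refer to a sufficient condition or to a linearized model. We give guarantees relative to the true optimum of the nonlinear steady state, for networks with identical natural frequencies, symmetric nonnegative couplings and white noise of any positive intensity. Suppose that some $k$ inputs give every oscillator coherence at least $r$. We prove that repeatedly pinning the least coherent oscillator reaches coherence $r-\varepsilon r(1-r)$ with $O(k\log^3(2/\varepsilon)/(\varepsilon r))$ inputs. The factor does not depend on the graph, its size, the weights or the noise. It is tight for this rule up to the logarithms. Unless P = NP, no polynomial-time algorithm achieves a constant factor without the slack $\varepsilon$. For the average coherence, we show that $t\ge k$ uniformly random inputs come within $O((k/t)\log(2t/k))$ of the best $k$ inputs in expectation, and we give a $(1/2-\varepsilon)$-approximation that uses at most $k$ inputs. The algorithms run in randomized time polynomial in the network size, the coupling-to-noise ratios and the inverse accuracy.

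## I. Introduction

The Kuramoto model describes synchronization in power grids, clock networks and populations of biological cells. One way to promote synchronization is to turn a few oscillators into inputs that are held at a common phase. Inputs are costly, so one wants to use few of them.

Sahabandu, Clark, Bushnell and Poovendran [1] study this problem for deterministic networks. They propose an eigenvalue condition for synchronization and select inputs by submodular optimization. Their bound compares the selected set with the smallest set satisfying that condition. It does not compare it with the smallest set that actually synchronizes the network.

This leaves two questions. Can an efficient rule compete with the true optimum of the nonlinear network? If so, what structure makes that possible?

We answer both for networks subject to persistent noise, where synchronization is measured by steady-state coherence. We assume identical natural frequencies and symmetric nonnegative couplings. Structurally balanced signed networks reduce to this case. Directed, frustrated and heterogeneous networks, which [1] also considers, are not covered. We assume nothing about the graph or the size of the noise. Our contributions are as follows.

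- We prove that pinning the least coherent oscillator is a bicriteria approximation for minimum-set input selection. The factor depends only on the target coherence and the allowed slack (Theorem 1).
- We develop three estimates for the nonlinear steady state that hold on every network in this class. They concern inputs of finite strength, the stiffness of pinned oscillators, and a submodular free energy.
- For the average coherence, we bound the loss of uniformly random inputs (Theorem 2) and give a $(1/2-\varepsilon)$-approximation under an exact budget (Theorem 3).
- We show that the factor in Theorem 1 is nearly tight for the greedy rule. Unless P = NP, every polynomial-time algorithm needs some dependence on both the target and the slack.

Section II reviews related work. Section III gives preliminaries, and Section IV formulates the problems. Section V develops the analytical framework. Section VI presents the algorithms. Section VII gives examples and lower bounds, and Section VIII concludes.

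## II. Related Work

Submodular input selection for deterministic Kuramoto networks is studied in [1], [2] through sufficient conditions. Leader selection under noise is well developed for linear consensus, by supermodularity [3], convex relaxation [4] and submodular optimization with noisy leaders [5]. These analyses use a Laplacian formula for the covariance. Section VII shows that linearization can misjudge the number of inputs of a Kuramoto network by a factor proportional to its size.

The steady state of the noisy Kuramoto model is the ferromagnetic XY model. Its low-noise order is studied, for example, in [6], [7], which do not address input selection. For Ising ferromagnets, the influence of a pinned set is submodular by the Griffiths–Hurst–Sherman (GHS) inequality [8]. We know of no GHS inequality for the XY model on general graphs, and we neither prove nor assume that coherence is submodular. We also know of no earlier approximation guarantee for the problems of Section IV.

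Several of our tools have established sources.

- The correlation inequalities are due to Ginibre [9], Monroe [10] and Dunlop [11].
- The recursion in Lemma 1 is one step of the random walk expansion of Brydges, Fröhlich and Spencer [12]. The location of zeros used in Lemma 2 is a form of the Lee–Yang theorem for rotors [13].
- The greedy rule is an analogue of farthest-point clustering [14]. Charging its steps to a bounded potential follows information-theoretic arguments such as [15], [16].
- Theorem 3 uses the utility-game argument of Vetta [17] in its no-regret form [18].
- Bravyi and Gosset [19] reduce quantum XY ferromagnets to counting perfect matchings. We use a direct reduction for the classical model.

## III. Notation and Preliminaries

### A. Notation

Let $V=\{1,\dots,n\}$. Let $J$ be a symmetric nonnegative matrix with zero diagonal, and put $W=\sum_{i<j}J_{ij}$. For phases $\theta_i$, write $x_i=\cos\theta_i$, $y_i=\sin\theta_i$ and $z_i=e^{\mathrm i\theta_i}$. The indicator vector of a set $O$ is $\mathbf 1_O$. We abbreviate $S\cup\{a\}$ and $S\setminus\{a\}$ by $S+a$ and $S-a$. Logarithms are natural, and $c,C$ denote positive absolute constants.

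For $S\subseteq V$ and $h\in[0,\infty)^V$, define
$$
Z(S,h)=\int \exp\Big(\sum_{i<j}J_{ij}\cos(\theta_i-\theta_j)+\sum_i h_i(x_i-1)\Big)\prod_{i\notin S}\frac{d\theta_i}{2\pi},
$$
where $\theta_i=0$ for $i\in S$. Let $\mathbb E_{S,h}$ be expectation under the normalized integrand. We call $h_i$ a *soft input* at $i$. Set
$$
m_a(S,h)=\mathbb E_{S,h}[x_a],\qquad v_a(S,h)=1-m_a(S,h).
$$
We omit $h$ when it is zero. Pinning is the limit of a strong soft input: $\mathbb E_{S,h+s\mathbf 1_a}\to\mathbb E_{S+a,h}$ on continuous functions as $s\to\infty$.

Let $\mu(s)=I_1(s)/I_0(s)$, where $I_0,I_1$ are modified Bessel functions. This is the mean of $\cos\theta$ under the density proportional to $e^{s\cos\theta}$. It satisfies $\mu'=1-\mu^2-\mu/s$, and
$$
1-\mu(s)\le 1/s. \tag{1}
$$
Indeed, (1) is strict for $0<s\le1$. At a first point of equality $s>1$ we would have $\mu'(s)=1/s>1/s^2$. This is impossible, since $\mu(s)-1+1/s$ would be reaching zero from above.

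### B. Correlation Inequalities

**Proposition 1** ([9]). *For $p,q\in\mathbb Z^V$, we have $\mathbb E_{S,h}\cos(p\cdot\theta)\ge0$ and $\operatorname{Cov}_{S,h}(\cos(p\cdot\theta),\cos(q\cdot\theta))\ge0$. Hence $\mathbb E_{S,h}\cos(p\cdot\theta)$ is nondecreasing in $J$, $h$ and $S$.*

**Proposition 2** ([10], [11]). *For all $i,j,l$, we have $\mathbb E_{S,h}[y_iy_j]\ge0$ and $\operatorname{Cov}_{S,h}(y_iy_j,x_l)\le0$. Hence $\mathbb E_{S,h}[y_iy_j]$ is nonincreasing in $h$ and $S$.*

### C. Stable Polynomials and Permanents

A polynomial is *stable* if it is identically zero, or if it does not vanish when all variables have positive imaginary part.

**Proposition 3** (see [20]). *Stability is preserved by differentiation and by setting a variable equal to a real number.*

**Proposition 4** ([21]). *The permanent of a nonnegative rational matrix can be approximated to relative error $\eta$, with probability at least $1-\zeta$, in time polynomial in the input length, $1/\eta$ and $\log(1/\zeta)$.*

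## IV. Problem Formulation

Consider $n$ oscillators with a common natural frequency, which we set to zero by passing to a rotating frame. The inputs $i\in S$ satisfy $\theta_i\equiv0$. The other oscillators obey
$$
d\theta_i=-\sum_jK_{ij}\sin(\theta_i-\theta_j)\,dt+\sqrt{2D}\,dB_i. \tag{2}
$$
Here $K_{ij}=K_{ji}\ge0$, $D>0$, and the $B_i$ are independent Brownian motions.

Put $J=K/D$. Equation (2) is a nondegenerate gradient diffusion on a torus, and its unique stationary law is that of $\mathbb E_S$. From every initial state, the time average of $\cos\theta_a$ converges almost surely to $m_a(S)$.

**Definition 1.** The *coherence* of oscillator $a$ is $m_a(S)$. The worst-case and average coherence are
$$
m_{\min}(S)=\min_a m_a(S),\qquad m_{\rm avg}(S)=\frac1n\sum_a m_a(S).
$$

The second quantity is the mean of the complex order parameter $n^{-1}\sum_a z_a$.

Suppose a signed network is balanced, meaning that $\sigma_i\sigma_jK_{ij}\ge0$ for some signs $\sigma_i$. Shifting $\theta_i$ by $\pi$ whenever $\sigma_i=-1$ makes it attractive. Our results then apply, with inputs held at the resulting reference phases $0$ and $\pi$ and coherence measured against those phases.

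**Problems Studied:** (i) Given $r\in(0,1)$, approximate
$$
k^*(r)=\min\{|S|:\ m_{\min}(S)\ge r\}. \tag{3}
$$
(ii) Given $1\le k\le n$, maximize $m_{\rm avg}(S)$ subject to $|S|\le k$.

Without inputs all coherences vanish, so $k^*(r)\ge1$.

## V. Analytical Framework for Selecting Inputs

We compare a growing input set $S$ with an unknown optimal set $O$. First we replace $O$ by soft inputs, losing little coherence. Next we relate coherence to stiffness, which controls the early greedy steps. Finally we bound the later steps with a potential.

### A. Replacing Inputs by Soft Inputs

The strength needed to imitate an input does not depend on the couplings or on the number of inputs.

**Lemma 1.** *For all $O,S\subseteq V$, $H>0$ and $a\in V$,*
$$
m_a(S,H\mathbf 1_O)\ge\mu(H)\,m_a(O).
$$

*Proof.* By Proposition 1 we may take $S=\emptyset$. Call $(O,0)$ the hard system and $(\emptyset,H\mathbf 1_O)$ the soft system. For $\rho\in[0,1]^V$ with $\rho=1$ on $O$, replace $J_{ij}$ by $\rho_i\rho_jJ_{ij}$ in both systems. We show that, for all such $\rho$,
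$$
d_a(\rho):=\mu(H)\,m_a^{\rm hard}(\rho)-m_a^{\rm soft}(\rho)\le0 .
$$

If $a\in O$, this follows from Proposition 1 by deleting all couplings in the soft system. If $a\notin O$ and $\rho_a=0$, both coherences vanish.

Otherwise, put $b=\sum_jJ_{aj}\rho_jz_j$. Integrating out $\theta_a$ gives the factor $I_0(\rho_a|b|)$. With $z_a$ inserted, it gives
$$
\frac b{|b|}I_1(\rho_a|b|)=b\int_0^{\rho_a}\frac s{\rho_a}I_0(s|b|)\,ds,
$$
because $(tI_1(t))'=tI_0(t)$. Let $\rho^s$ be $\rho$ with its $a$-th entry replaced by $s$. In each system we obtain
$$
m_a(\rho)=\int_0^{\rho_a}\frac s{\rho_a}\,Q(s)\sum_jJ_{aj}\rho_j\,m_j(\rho^s)\,ds, \tag{4}
$$
where
$$
Q(s)=\frac{Z(\rho^s)}{Z(\rho)}=\exp\Big(-\int_s^{\rho_a}\sum_jJ_{aj}\rho_j\,\mathbb E_{\rho^t}\cos(\theta_a-\theta_j)\,dt\Big).
$$
Proposition 1 gives $0<Q^{\rm hard}\le Q^{\rm soft}\le1$ and $m_j^{\rm soft}\ge0$. Therefore
$$
d_a(\rho)\le\int_0^{\rho_a}\frac s{\rho_a}\,Q^{\rm hard}(s)\sum_jJ_{aj}\rho_j\,d_j(\rho^s)\,ds .
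$$

Let $\psi(t)$ be the supremum of $\max\{d_a(\rho),0\}$ over all $a$ and all $\rho$ with $\sum_{i\notin O}\rho_i\le t$. This function is bounded and nondecreasing. The last display gives $\psi(t)\le W\int_0^t\psi(s)\,ds$. By Grönwall's inequality, $\psi\equiv0$. ∎

### B. Stiffness

**Definition 2.** For $a\notin S$, let $f_a$ be the marginal density of $\theta_a$ under $\mathbb E_{S,h}$. The *stiffness* of $a$ is $\kappa_a(S,h)=-(\log f_a)''(0)$.

Stiffness describes the density only near zero. The next lemma, proved in the Appendix, shows that it controls the whole distribution.

**Lemma 2.** *Let $a\notin S$, $\kappa=\kappa_a(S,h)$ and $v=v_a(S,h)$. Then $\kappa\ge0$, and*
$$
\kappa\le\frac1v\le2\kappa+1,\qquad \mathbb E_{S,h}\exp\Big(\frac{1-x_a}{4v}\Big)\le4 .
$$

We next bound the total stiffness of a sequence of oscillators in terms of the stiffness each had when it was pinned.

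**Lemma 3.** *Let $a_1,\dots,a_t$ be distinct and let $S_i=\{a_1,\dots,a_i\}$. For every $h\ge0$,*
$$
\sum_{i=1}^t\kappa_{a_i}(S_t-a_i,h)\le2\sum_{i=1}^t\kappa_{a_i}(S_{i-1})+\sum_jh_j .
$$

*Proof.* Fix $T\subseteq V$. In $Z(T,h)$, hold each $a\in T$ at a phase $\varphi_a$, and replace each term $h_j\cos\theta_j$ by $h_j\cos(\theta_j-\varphi_0)$. Let $\Gamma(T,h)$ be the Hessian of the logarithm of this integral at $\varphi=0$. It is indexed by $T\cup\{0\}$.

The integral is invariant under a common rotation of all the $\varphi$'s, so the rows of $\Gamma$ sum to zero. Hence, for $a\in T$,
$$
\kappa_a(T-a,h)=-\Gamma_{aa}=\Gamma_{a0}+\sum_{b\in T-a}\Gamma_{ab}. \tag{5}
$$
Differentiate under the integral and use $\mathbb E_{T,h}[y_i]=0$. For distinct $a,b\in T$, this gives
$$
\Gamma_{ab}=J_{ab}+\sum_{i,j}J_{ai}J_{bj}\,\mathbb E_{T,h}[y_iy_j].
$$
By Proposition 2, $\Gamma_{ab}$ is nonincreasing in $T$ and $h$. Similarly,
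$$
\sum_{a\in T}\Gamma_{a0}=-\Gamma_{00}=\sum_jh_j\mathbb E_{T,h}[x_j]-\operatorname{Var}_{T,h}\Big(\sum_jh_jy_j\Big)\le\sum_jh_j .
$$

Now sum (5) over $a\in T=S_t$. By symmetry and monotonicity of $\Gamma_{ab}$,
$$
\sum_i\kappa_{a_i}(S_t-a_i,h)\le\sum_jh_j+2\sum_i\sum_{l<i}\Gamma_{a_ia_l}(S_i,0).
$$
When $h=0$ we have $\Gamma_{a0}=0$. So by (5), the inner sum equals $\kappa_{a_i}(S_{i-1})$. ∎

### C. A Potential from the Submodular Free Energy

The mixed derivatives of $\log Z(S,h)$ in $h$ are nonnegative by Proposition 1. The free energy $-\log Z$ is therefore submodular in the input strengths.

Fix $O$ with $|O|=k$, fix $H>0$, and put $h=H\mathbf 1_O$. Define
$$
\Phi(S)=\log Z(S,0)-\log Z(S,h)=-\log\mathbb E_S\exp\Big(-H\sum_{o\in O}(1-x_o)\Big).
$$
This is the free energy needed to add the soft inputs when $S$ is already pinned. It is used only in the analysis.

**Lemma 4.** *If $v_o(S)\le w$ for all $o\in O$ and $Hw\ge1$, then $0\le\Phi(S)\le k(1+\log(Hw))$.*

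*Proof.* Differentiating in the strength gives
$$
\Phi(S)=\sum_{o\in O}\int_0^Hv_o(S,s\mathbf 1_O)\,ds .
$$
By Proposition 1, each integrand is at most $v_o(S)$ and at most $1-\mu(s)$. By (1), it is therefore at most $\min\{w,1/s\}$. Integrate this bound. ∎

The next lemma says that if the soft inputs would help oscillator $a$, then pinning $a$ lowers $\Phi$. Its second part depends only on the relative improvement. This is what makes Theorem 1 uniform as $r\to1$.

**Lemma 5.** *Let $a\notin S$. Put $v=v_a(S)$, $\tilde v=v_a(S,h)$ and $\Delta=\Phi(S)-\Phi(S+a)$. Then:*

1. *$\Delta\ge(v-\tilde v)/2\ge0$.*
2. *If $\tilde v\le(1-\gamma)v$ with $0<\gamma\le1$, then $\Delta\ge c\gamma/\log^2(2/\gamma)$.*

*Proof.* Put $u=1-x_a$, and define
$$
A(s)=\mathbb E_{S,h}[e^{-su}],\qquad B(s)=\mathbb E_S[e^{-su}].
$$
Write $\tilde m(s)=m_a(S,h+s\mathbf 1_a)$ and $m(s)=m_a(S,s\mathbf 1_a)$. The derivative of $\log(A/B)$ is $g=\tilde m-m$, which is nonnegative by Proposition 1. Moreover,
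$$
\log\frac{A(s)}{B(s)}=\Phi(S)+\log\mathbb E_{S,s\mathbf 1_a}\exp\Big(-H\sum_{o\in O}(1-x_o)\Big),
$$
and this tends to $\Delta$ as $s\to\infty$. Thus
$$
0\le\log\frac{A(s)}{B(s)}\le\Delta=\int_0^\infty g(t)\,dt. \tag{6}
$$

*Part 1.* The derivative of $m(s)$ is the variance $\frac12+\frac12\mathbb E\cos2\theta_a-m(s)^2$, and likewise for $\tilde m(s)$. Proposition 1, applied to $\cos 2\theta_a$, gives
$$
g'\ge-(\tilde m+m)g\ge-2g .
$$
Hence $g(s)\ge(v-\tilde v)e^{-2s}$. Integrating proves the claim.

*Part 2.* Put $\psi=A-B$. Since $B\le A\le1$, we have $\psi\le\log(A/B)$. So (6) gives $0\le\psi\le\Delta$ on $[0,\infty)$. Also, $\psi'(0)=v-\tilde v\ge\gamma v$.

By Lemma 2 and $\tilde v\le v$, both laws satisfy $\mathbb E[u^j]/j!\le4(4v)^j$ for all $j$. Let $\psi_d$ be the Taylor polynomial of $\psi$ at zero of degree $d$, and put $\ell=1/(8v)$. Taylor's theorem for $e^{-su}$ gives
$$
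|\psi(s)-\psi_d(s)|\le8(4vs)^{d+1}\le2^{2-d}\qquad(0\le s\le\ell).
$$
Markov's inequality for polynomials states that $|\psi_d'(0)|\le(2d^2/\ell)\max_{[0,\ell]}|\psi_d|$. Therefore
$$
\gamma\le16d^2\,(\Delta+2^{2-d}).
$$
Let $d$ be the least positive integer with $2^d\ge128d^2/\gamma$. Then $d\le C\log(2/\gamma)$ and $\Delta\ge\gamma/(32d^2)$. ∎

## VI. Algorithms for Selecting Control Inputs

### A. Selecting a Minimum Set

The algorithm needs only estimates of the coherences. They can be measured on the running network without knowing its graph, or computed by Proposition 5 below.

**Algorithm 1** (pin the least coherent oscillator).

*Input:* a target $r\in(0,1)$ and a slack $\varepsilon\in(0,1]$. Put $\eta=\varepsilon r(1-r)$.

1. Set $S\leftarrow\emptyset$.
2. For each $a\notin S$, obtain $\hat m_a$ with $|\hat m_a-m_a(S)|\le\eta/8$.
3. If every $\hat m_a$ is at least $r-7\eta/8$, return $S$.
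4. Otherwise add to $S$ an oscillator with the smallest $\hat m_a$, and go to step 2.

**Theorem 1.** *There is an absolute constant $C$ such that, for every network (2) with symmetric nonnegative couplings and $D>0$, Algorithm 1 returns a set $S$ with*
$$
m_{\min}(S)\ge r-\varepsilon r(1-r),\qquad |S|\le C\,\frac{\log^3(2/\varepsilon)}{\varepsilon r}\,k^*(r).
$$

The first bound implies both $m_{\min}(S)\ge(1-\varepsilon)r$ and $1-m_{\min}(S)\le(1+\varepsilon)(1-r)$. The slack is thus relative even when the permitted error $1-r$ is tiny. With exact coherences and a fixed rule for ties, the order of selection does not depend on $r$ or $\varepsilon$. A single ranking of the oscillators then serves all targets.

*Proof.* The coherence bound follows from the stopping rule.

Let $O$ be optimal in (3), and put $k=|O|$ and $\delta=1-r$. Let $a_1,a_2,\dots$ be the selected oscillators, and let $S_i$ consist of the first $i$. Steps 2–4 imply
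$$
v_{a_i}(S_{i-1})\ge\delta+\frac{3\eta}4,\qquad v_{a_i}(S_{i-1})\ge\max_av_a(S_{i-1})-\frac\eta4. \tag{7}
$$
Call step $i$ *early* if $\max_av_a(S_{i-1})>21\delta$, and *late* otherwise. By Proposition 1, the early steps are $1,\dots,t$ for some $t\ge0$.

*Early steps.* Suppose $t\ge1$, so that $\delta<1/21$. For $i\le t$, (7) and $\eta\le\delta$ give $v_{a_i}(S_{i-1})\ge20\delta$. By Lemma 2,
$$
\kappa_{a_i}(S_{i-1})\le\frac1{20\delta}.
$$
Take $h=\delta^{-1}\mathbf 1_O$. Lemma 1 and (1) give $v_{a_i}(S_t-a_i,h)\le1-(1-\delta)^2\le2\delta$. By Lemma 2,
$$
\kappa_{a_i}(S_t-a_i,h)\ge\frac1{4\delta}-\frac12 .
$$
Insert both bounds in Lemma 3 and multiply by $\delta$:
$$
t\Big(\frac14-\frac\delta2\Big)\le\frac t{10}+k .
$$
Since $\frac14-\frac1{42}-\frac1{10}>\frac18$, we get $t\le8k$.

*Late steps.* Suppose there is a late step. Define $\Phi$ with $H=4/(\varepsilon\delta)$. Every oscillator satisfies $v_a(S_t)\le21\delta$, so Lemma 4 gives
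$$
\Phi(S_t)\le k\big(1+\log(84/\varepsilon)\big). \tag{8}
$$
At a late step $i$, put $v=v_{a_i}(S_{i-1})$ and $\tilde v=v_{a_i}(S_{i-1},H\mathbf 1_O)$. Lemma 1 and (1) give
$$
\tilde v\le1-r\Big(1-\frac{\varepsilon\delta}4\Big)=\delta+\frac\eta4 .
$$
Together with (7), this yields
$$
v-\tilde v\ge\frac\eta2,\qquad 1-\frac{\tilde v}v\ge\frac{\eta/2}{\delta+3\eta/4}\ge\frac{\varepsilon r}4 .
$$
If $r\le1/2$, Lemma 5(1) shows that the step lowers $\Phi$ by at least $\eta/4\ge\varepsilon r/8$. If $r>1/2$, apply Lemma 5(2) with $\gamma=\varepsilon/8$. In both cases $\Phi$ drops by at least $c\varepsilon r/\log^2(2/\varepsilon)$.

Since $\Phi\ge0$, (8) bounds the number of late steps by $Ck\log^3(2/\varepsilon)/(\varepsilon r)$. Adding the early steps completes the proof. ∎

The dynamics (2) can mix slowly, so simulation alone need not be efficient. The next result, proved in the Appendix, avoids simulation.

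**Proposition 5.** *Let $J$ be rational, and let $p\in\mathbb Z^V$ satisfy $\|p\|_1\le2$. Then $\mathbb E_S\cos(p\cdot\theta)$ can be estimated to additive error $\eta$, with probability at least $1-\zeta$, in time polynomial in the input length, $W$, $1/\eta$ and $\log(1/\zeta)$.*

Algorithm 1 uses at most $n^2$ estimates, so it has a randomized implementation with a running time of the same form. The dependence is on $W$ itself, not on $\log W$.

### B. Average Coherence: Random Inputs

For the average coherence, up to a fixed additive error, careful placement saves only a constant factor in the number of inputs.

**Theorem 2.** *Consider a network (2) with symmetric nonnegative couplings and $D>0$. Let $S_t$ be the set of $t$ independent uniform samples from $V$. For every $O$ with $1\le|O|=k\le t$,*
$$
\mathbb E\,m_{\rm avg}(S_t)\ge m_{\rm avg}(O)-\frac kt\Big(3+2\log\frac tk\Big).
$$

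*Proof.* Take $H=t/k$. Lemmas 1 and 5(1) give
$$
\Phi(S)-\Phi(S+a)\ge\tfrac12\big(\mu(H)m_a(O)-m_a(S)\big).
$$
This also holds for $a\in S$, where the right side is nonpositive. Average over $a$ and sum over the $t$ draws. Since $m_{\rm avg}$ is nondecreasing in $S$,
$$
\Phi(\emptyset)\ge\frac t2\big(\mu(H)m_{\rm avg}(O)-\mathbb E\,m_{\rm avg}(S_t)\big).
$$
Lemma 4 with $w=1$ bounds the left side by $k(1+\log H)$. Finally, $\mu(H)\ge1-k/t$ by (1). ∎

### C. Average Coherence: Exact Budget

**Theorem 3.** *Consider a network (2) with symmetric nonnegative rational $J=K/D$. There is a randomized algorithm that, with probability at least $1-\zeta$, returns a set $S$ with $|S|\le k$ and*
$$
m_{\rm avg}(S)\ge(\tfrac12-\varepsilon)\max_{|O|\le k}m_{\rm avg}(O).
$$
*Its running time is polynomial in the input length, $W$, $1/\varepsilon$ and $\log(1/\zeta)$.*

*Proof.* Put $F=n\,m_{\rm avg}$. For $s\in S$, define the *share*
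$$
\xi_s(S)=1+\sum_{a,j}J_{sj}\,\mathbb E_S[y_ay_j].
$$
Integration by parts along the common rotation of all non-input phases gives, for $a\notin S$,
$$
m_a(S)=\sum_{s\in S}\sum_jJ_{sj}\,\mathbb E_S[y_ay_j].
$$
Thus $\sum_{s\in S}\xi_s(S)=F(S)$. By Proposition 2, each share lies in $[1,n]$ and is nonincreasing in $S$.

Consider $k$ players who choose nodes $s_1,\dots,s_k$, forming a set $S$. Player $i$ receives $\xi_{s_i}(S)$ if nobody else chose $s_i$, and zero otherwise. The total payoff is at most $F(S)$.

Let $O=\{o_1,\dots,o_k\}$ be optimal. If $o_i\notin S$ and player $i$ alone switches to $o_i$, that player receives at least $\xi_{o_i}(S\cup O)$. The payoffs of the $k$ separate switches therefore sum to at least
$$
\sum_{o\in O\setminus S}\xi_o(S\cup O)=F(S\cup O)-\sum_{s\in S}\xi_s(S\cup O)\ge F(O)-F(S). \tag{9}
$$

Let the players independently run the exponential weights algorithm for $T$ rounds. With $n$ actions and payoffs in $[0,n]$, its average regret against every fixed action is $O(n\sqrt{\log(n/\zeta')/T})$ with probability $1-\zeta'$, even against adaptive opponents [22, Ch. 4]. Proposition 5 estimates all payoffs to error $\varepsilon/4$, because $2y_ay_j=\cos(\theta_a-\theta_j)-\cos(\theta_a+\theta_j)$. We clip the estimates to $[0,n]$. By a union bound, polynomially many rounds make every player's true average regret at most $\varepsilon$, with probability at least $1-\zeta/2$.

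Let $\bar F$ be the average of $F$ over the sets played. By (9),
$$
\bar F\ge F(O)-\bar F-k\varepsilon .
$$
Since $F(O)\ge k$, some set played has value at least $(1-\varepsilon)F(O)/2$. Estimate all these values to error $\varepsilon/4$ and return the best set. ∎

## VII. Examples and Lower Bounds

We first show that Problem (i) cannot be solved by linearizing. Take the complete graph with $J_{ij}=\beta/n$ and $0<\beta<2$. With one input, the linearized model gives every other phase variance $2/\beta$. It therefore predicts coherence $e^{-1/\beta}$.

In the nonlinear model, (4) and Proposition 1 give $m_a\le\frac12\sum_jJ_{aj}m_j$ for every non-input $a$. With $k$ inputs, symmetry yields
$$
m_a\le\frac{\beta k}{(2-\beta)n}.
$$
Reaching coherence $e^{-1/\beta}$ thus requires a number of inputs proportional to $n$.

Next, the factor $1/(\varepsilon r)$ in Theorem 1 is necessary for the greedy rule.

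**Proposition 6.** *For every $r\in(0,1)$ and $0<\varepsilon\le1/2$, there is a network with $k^*(r)=1$ on which Algorithm 1 can select at least $c/(\varepsilon r)$ inputs.*

*Proof.* Take a star with many leaves and edge weight $\beta$, where $\mu(\beta)=r$. Pinning the center achieves the target.

Run the algorithm with exact values, and break the initial tie in favor of a leaf. With $t\ge1$ leaves pinned, the center has coherence $\mu(t\beta)$ and each remaining leaf has coherence $r\mu(t\beta)$. So the algorithm keeps selecting leaves.

Stopping requires $1-\mu(t\beta)\le\varepsilon(1-r)$. By Lemma 2, this forces $2t\beta+1\ge1/(\varepsilon(1-r))$. By (1), and because $\mu(s)/s$ is bounded below on $(0,2]$, we have $\beta\le Cr/(1-r)$. The claim follows. ∎

Finally, neither the slack nor the dependence on the target can be removed by a different polynomial-time algorithm.

**Proposition 7.** *Unless P = NP, no polynomial-time algorithm returns sets of size $o(\log n)\,k^*(r)$ in either of the following settings, even when $W=O(n)$:*

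1. *The set must satisfy $m_{\min}(S)\ge r$, and $r$ lies in any fixed open subinterval of $(0,1)$.*
2. *The set need only satisfy $m_{\min}(S)\ge r/2$, and $r$ may be inverse polynomial in $n$.*

*Proof.* Minimum dominating set is NP-hard to approximate within $c\log n$ [23]. Take a graph on $n$ vertices with degrees $d_a$, and give its edges weight $\tau=n^{-5}$. Fix $b\ge0$. Add a hub joined to each vertex $a$ with weight $b-\tau\mu(b)d_a$, which is nonnegative for large $n$. Omit the hub if $b=0$.

Let $S$ contain the hub, if there is one. Let $N_a$ count the neighbors of $a\notin S$ in the original graph that lie in $S$. At $\tau=0$ the non-input phases are independent. Expanding in $\tau$ gives
$$
m_a(S)=\mu(b)+\tau\mu'(b)(1-\mu(b))N_a+O(n^4\tau^2).
$$
The remainder bound holds because the second derivative is a third cumulant of $x_a$ and two copies of a function of size $O(n^2)$.

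Put $r=\mu(b)+\tau\mu'(b)(1-\mu(b))/2$. For large $n$, such a set $S$ meets the target exactly when it dominates the original graph. Adding the hub to a feasible set preserves feasibility. Hence $k^*(r)$ is within one of the domination number, and every feasible set yields a dominating set.

For the first claim, choose $b$ with $\mu(b)$ in the given interval. For the second, choose $b=0$. Then $r=\tau/4$, while a nondominating set has $m_{\min}=O(\tau/n)$. Rounding the data to precision $n^{-10}$ preserves these gaps. ∎

## VIII. Conclusions

We studied input selection for the exact steady state of noisy Kuramoto networks with identical frequencies and symmetric attractive couplings. For a fixed target and slack, pinning the least coherent oscillator uses at most a constant multiple of the optimal number of inputs. The constant is uniform over graphs, weights and noise levels, and it stays bounded as the target approaches one. The proof uses submodularity of the free energy. We leave open whether coherence itself is submodular, and whether similar guarantees hold with heterogeneous frequencies or directed couplings.

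## Appendix

The proofs of Lemma 2 and Proposition 5 use the same polynomial approximation.

Merge the inputs and the soft inputs into one node $0$, with $J_{0i}=J_{i0}=h_i+\sum_{s\in S}J_{si}$ for $i\notin S$, and $J_{00}=0$. Put $U=\{0\}\cup(V\setminus S)$ and define
$$
L_i(z)=\frac1{2z_i}\sum_{j\in U}J_{ij}z_j,\qquad G(z)=\exp\sum_{i\in U}L_i(z).
$$
On the unit torus with $z_0=1$, the function $G$ is proportional to the density of $\mathbb E_{S,h}$. Let
$$
P_N(z)=\prod_{i\in U}\Big(z_i+\frac1{2N}\sum_{j\in U}J_{ij}z_j\Big)^N .
$$
Then, locally uniformly on $(\mathbb C\setminus\{0\})^U$,
$$
P_N(z)\prod_iz_i^{-N}=\prod_i(1+L_i/N)^N\longrightarrow G(z). \tag{10}
$$

*Proof of Lemma 2.* Set $z_0=1$ and $z_a=w$, and integrate $G$ over the unit circles of the other variables. Call the result $f(w)$. It is holomorphic for $w\ne0$, and $f(e^{\mathrm i\theta})$ is proportional to the marginal density of $\theta_a$.

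Let $q_N(w)$ be the coefficient of $\prod_{i\ne0,a}z_i^N$ in $P_N$, evaluated at $z_0=1$ and $z_a=w$. The polynomial $P_N$ is stable, being a product of nonzero linear forms with nonnegative coefficients. Extracting a coefficient amounts to differentiating and setting variables to zero. So $q_N$ is stable by Proposition 3.

The coefficients of $q_N$ are nonnegative, and that of $w^N$ is positive. Its zeros therefore lie in $(-\infty,0]$. By (10), $w^{-N}q_N(w)\to f(w)$ locally uniformly. Hurwitz's theorem shows that all zeros of $f$ are negative reals.

The symmetry $\theta\mapsto-\theta$ gives $f(w)=f(1/w)$. Hence $f(w)=g((w+w^{-1})/2)$ for an entire function $g$, which has the following properties.

- It has exponential type, since $\log|f(w)|$ is at most a constant times $|w|+|w|^{-1}$.
- It is positive on $[-1,\infty)$, and its zeros are real numbers $-\lambda_j<-1$.
- It is nondecreasing on $[1,\infty)$, since $f$ has symmetric nonnegative Laurent coefficients.

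Hadamard's factorization theorem gives, for some real $\beta$,
$$
\frac{g'(x)}{g(x)}=\beta+\sum_j\Big(\frac1{x+\lambda_j}-\frac1{\lambda_j}\Big).
$$
The left side is nonnegative for $x\ge1$. Letting $x\to\infty$ and using monotone convergence, we get $\beta_0:=\beta-\sum_j1/\lambda_j\ge0$. Thus
$$
\frac{g'(x)}{g(x)}=\beta_0+\sum_j\frac1{x+\lambda_j}.
$$
Since $\kappa=g'(1)/g(1)$, a termwise comparison gives
$$
0\le\kappa\le\frac{g'(x)}{g(x)}\le\frac{2\kappa}{1+x}\qquad(-1<x\le1).
$$

So $g(x)e^{-\kappa x}$ is nondecreasing on this interval, and $g(x)(1+x)^{-2\kappa}$ is nonincreasing. It follows that $x_a$ is stochastically at least as large as $\cos\theta$ under the density proportional to $e^{\kappa\cos\theta}$. It is stochastically at most as large as $\cos\theta$ under the density proportional to $(1+\cos\theta)^{2\kappa}$. Taking means,
$$
\mu(\kappa)\le m_a\le\frac{2\kappa}{2\kappa+1}.
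$$
With (1), this proves $\kappa\le1/v\le2\kappa+1$.

The first stochastic comparison and (1) also give
$$
\mathbb E_{S,h}\,e^{\kappa(1-x_a)/2}\le\frac{e^{\kappa/2}I_0(\kappa/2)}{I_0(\kappa)}=\exp\int_{\kappa/2}^\kappa(1-\mu(s))\,ds\le2 .
$$
Finally, $1/(4v)\le\kappa/2+1/4$ and $1-x_a\le2$. The exponential moment in the lemma is therefore at most $2e^{1/2}<4$. ∎

*Proof of Proposition 5.* Here $h=0$, and we may assume $\eta\le1$. Restrict $p$ to $V\setminus S$ and set $p_0=-\sum_{i\notin S}p_i$.

Let $c_p$ be the coefficient of $z^p$ in $G$, and let $c_{\mathbf 0}$ be the constant term. Then $\mathbb E_S\cos(p\cdot\theta)=c_p/c_{\mathbf 0}$. Let $c_p^N$ be the corresponding coefficient of the left side of (10). We have
$$
(1+L/N)^N=\sum_{l\ge0}\omega_l\frac{L^l}{l!},\qquad \max\Big\{0,\,1-\frac{l(l-1)}{2N}\Big\}\le\omega_l\le1 .
$$
Each $L_i$ has nonnegative coefficients. Hence $c_p-c_p^N$ lies between zero and the coefficient of $z^p$ in $(2N)^{-1}G\sum_iL_i^2$. On the unit torus, $G>0$ and $\sum_i|L_i|\le W$. Therefore
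$$
0\le c_p-c_p^N\le\frac{W^2}{2N}\,c_{\mathbf 0}. \tag{11}
$$

For $N\ge2$, form a square matrix $M_p$ from the $U\times U$ matrix $I+J/(2N)$. Repeat each row $N$ times, and repeat column $j$ exactly $N+p_j$ times. Expanding the product $P_N$ gives
$$
c_p^N=\frac{\operatorname{per}(M_p)}{\prod_j(N+p_j)!}.
$$
Take $N=2+\lceil4W^2/\eta\rceil$. By Proposition 4, estimate $c_p^N$ and $c_{\mathbf 0}^N$ to relative error $\eta/8$, each with failure probability at most $\zeta/2$. By (11) and $0\le c_p\le c_{\mathbf 0}$, the ratio of the estimates is within $\eta$ of $c_p/c_{\mathbf 0}$. The matrices have order at most $(n+1)N$, which gives the stated running time. ∎
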